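# When Approximate Privacy Stops Helping: A Square-Root Law for Unknown Item Discovery in the Shuffle Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Differential Privacy (DP) lets a trusted curator discover every string held by $T=O(\log(1/\delta)/\epsilon)$ clients, however long the strings are. One-round shuffle protocols that tolerate collusion have matched this only by sending exponentially many messages, so practical systems add an auxiliary server. In this paper, we explain this gap. Consider any such protocol in which each of $n$ clients sends at most $k$ messages, and in which the report for one fixed input splits into independent bundles of at most $b$ messages. Standard frequency estimation protocols have $b\le2$. We prove that, outside an event of probability about $T\delta$, the server learns only $O(1+\epsilon^2T^2b\log(nk))$ bits about any $T$ clients. Discovering $L$-bit strings therefore needs a threshold $\Omega(\epsilon^{-1}\sqrt{L/(b\log(nk))})$. A protocol with $b=1$ matches this up to logarithmic factors, from near-linear to exponential communication. Earlier message lower bounds stop at $k\approx L$, whereas ours is exponential in $L/(b\epsilon^2T^2)$. With no restriction on $k$ or $b$, we also determine the optimal threshold for high-confidence discovery up to logarithmic factors. The proofs rest on a noise recycling argument that replaces group privacy.

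## 1. Introduction

Differential Privacy [1] limits what an analysis reveals about any single person. In the central model, a trusted curator sees the raw data and adds a small amount of noise. In the local model, each client randomizes its own data, at a large cost in accuracy. The shuffle model [2], [3] lies between the two: clients send randomized messages, and the server receives them without their origins.

A basic task in all three models is to collect popular items, such as new words or URLs, from an unknown dictionary. A curator does this with the stability-based histogram [4], whose threshold does not depend on the string length $L$. This is one of the main benefits of allowing $\delta>0$. Distributed protocols usually cut each string into segments instead, and every segment consumes privacy budget.

Jiang, Zhang, Lu, Du and Yan [5] avoid segmentation by placing an auxiliary server after the shuffler. This server groups encrypted items by their hashes and applies a noisy threshold. Their protocol has central accuracy at low cost. However, the auxiliary server can test guesses against the hashes, and the authors recommend running it with a trusted authority or in trusted hardware. It is natural to ask whether the shuffler alone would suffice. Balcer and Cheu [6] showed that it does if each client sends about $2^L$ messages, and they asked whether this communication can be reduced.

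The obstacle to a lower bound is that group privacy breaks down where discovery begins. Changing $T$ inputs multiplies $\delta$ by about $e^{\epsilon T}$, so the definition says nothing once $T$ exceeds $\log(1/\delta)/\epsilon$. We get past this point by recycling the noise. After the noise has hidden one report, we restore its exact original distribution and use it again. The $\delta$ terms then add up instead of growing exponentially. Restoring the noise occasionally requires a bundle of messages that no client sent, and communication enters the bound only through the cost of describing these few bundles.

Our contributions are as follows.

1. We prove a group information bound for collusion-tolerant shuffle protocols (Theorem 2). It is quadratic in the group size, as under concentrated DP, although only approximate DP is assumed. The decoder, the message lengths, and the encodings of all but one input are arbitrary.

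2. We determine the trade-off between communication and the discovery threshold for constant $b$. Up to logarithmic factors, it is $(\epsilon T)^2\log k\approx L$ (Corollary 1 and Theorem 4). This answers the question of [6] for this class, which contains their protocol. The lower bound also applies to secure aggregation.

3. For all collusion-tolerant protocols, whatever their communication, we show that failure probability $\beta$ requires a threshold of about $\epsilon^{-1}\sqrt{\log(1/\beta)}$, down to $\beta=2^{-\min\{L,n\}}$ (Theorem 3). This is also tight up to logarithmic factors.

## 2. Preliminaries

This section fixes the model and the notation. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants. Throughout, $0<\epsilon\le1$, $0<\delta\le1/n$, and $n,L\ge C$. The notation $\tilde O$ hides powers of $\log(nL/\delta)$.

### 2.1 Privacy Models

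**Definition 1 ($(\epsilon,\delta)$-DP).** Distributions $P,Q$ are $(\epsilon,\delta)$-close if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for every event $E$. An algorithm is $(\epsilon,\delta)$-DP if its output laws are $(\epsilon,\delta)$-close on any two inputs that differ in one entry.

In a one-round shuffle protocol, each of $n$ clients applies the same randomizer $\mathcal R$ to its input, using private coins and public coins $\rho$. The result is a *report*, which is a finite multiset of messages from a countable set. The server sees $\rho$ and the multiset union $Y$ of the reports. We write unions as sums.

**Definition 2 (Robust protocol, cf. [7]).** A protocol is *robust* if, for every value of $\rho$, the sum of the reports of $\lceil n/2\rceil$ clients is $(\epsilon,\delta)$-DP.

Thus privacy survives when half of the clients drop out or collude with the server.

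### 2.2 Size and Width of a Protocol

**Definition 3.** A protocol has *size* $k$ and *width* $b\ge1$ if:

- every report has at most $k$ messages; and
- for some input $x_0$ and every $\rho$, the report $\mathcal R(x_0)$ is a sum of at most $k$ independent *bundles*. Each bundle either always contains at most $b$ distinct messages, or takes at most $k^b$ values.

We call a client holding $x_0$ *idle*. Every protocol with at most $k$ messages per report has width $k$, since the whole report can serve as one bundle. Width one includes every protocol whose idle clients generate their messages independently.

### 2.3 Information Measures

Information is measured in nats. We write $D(U\|\nu)$ for the KL divergence of the law of $U$ from $\nu$. We write $D(U\mid V\,\|\,\nu)$ for the average divergence of the conditional law of $U$ given $V$. By convexity, if $U-V-V'$ is a Markov chain, then

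$$D(U\mid V'\,\|\,\nu)\le D(U\mid V\,\|\,\nu).\tag{1}$$

By Fano's inequality, if $X$ is uniform on $\{0,1\}^L$ and can be guessed from $V$ with probability $p$, then

$$I(X;V)\ge(pL-1)\ln2.\tag{2}$$

## 3. Related Works

We review protocols for frequency estimation, methods for unknown domains, and lower bounds.

### 3.1 Shuffle Protocols for Frequency Estimation

A histogram with maximum error $\alpha$ gives a discovery threshold $2\alpha+1$. Ghazi et al. [8] and Luo, Wang and Yi [9] obtain error $O(L+\epsilon^{-1}\sqrt{L\log(1/\delta)})$ with few messages, up to a logarithmic dependence on $1/\epsilon$. Balcer and Cheu [6] obtain error $O(\log(1/\delta)/\epsilon^2)$ with $2^L+1$ messages.

These protocols have width one. So do the fake-user protocol [10] and every shuffled local randomizer, including the count mean sketches of [5]. The correlated-noise protocol [11] has width two once its noise is truncated. Coordinate-wise split-and-mix [12] has width equal to the number of shares per coordinate.

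### 3.2 Data Collection with Unknown Domain

A curator can attain threshold $O(\log(1/\delta)/\epsilon)$ with failure probability zero [13]. Distributed systems with length-independent thresholds use an additional server [5], [14] or a second round [15]. Bitansky, Erabelli, Garg and Ishai [16] show that one round of shuffling can simulate any central mechanism. Their statistical result does not provide the robustness of Definition 2.

### 3.3 Lower Bounds

Reductions to pan-privacy [7], [17] ignore communication, so they cannot prove a bound that the protocol of [6] violates. Chen et al. [18] and Beimel et al. [15] show that a $k$-message report carries roughly $k\log n$ bits. Such arguments give $Tk\log n=\Omega(L)$ without robustness, but say nothing once $k\ge L$. Asi et al. [19] prove selection lower bounds for aggregation with Gaussian noise and concentrated-DP accounting. We assume neither a noise law nor an accounting method.

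Two earlier structural results are close to ours in spirit. Bun and Steinke [20] show that concentrated DP bounds the information about $T$ records by $O(\epsilon^2T^2)$. Bun, Nelson and Stemmer [21] show that small $\delta>0$ gives no extra power in the non-interactive local model. Our coordinate-by-coordinate coupling follows the pattern of Marton's method [22]. Spreading a discrepancy over fresh noise is related to privacy amplification by iteration [23].

## 4. Limits of Shuffled Data Collection

We consider $n$ clients, each holding a string in $\{0,1\}^L$.

**Utility Definition:** A protocol achieves *$(T,\beta)$-discovery* if the following holds on every dataset with probability at least $1-\beta$. The server's output contains every string held by at least $T$ clients, and it contains no string held by none.

### 4.1 The Noise Recycling Framework

Let $T\le n/8$ clients hold inputs $X=(X_1,\dots,X_T)$, with an arbitrary joint law independent of $\rho$. Let the other clients be idle. We describe a process that rewrites their reports. It is used only in the analysis, and it may depend on $X$.

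**Preparation:** Fix $\rho$. Let $\mu_1,\dots,\mu_J$ be the laws of the independent bundles of $\mathcal R(x_0)$. For each *type* $j$, sample an infinite stack of independent bundles from $\mu_j$. The first $n-T$ entries are the bundles of the idle clients. Hence the view $Y$ is the sum of the reports $\mathcal R(X_t)$ and the first $n-T$ entries of every stack.

The symbol $\bot$ denotes a vacancy. It is distinct from an empty bundle and contributes nothing to sums. Let $\mathbf 1_\bot$ be the point mass at $\bot$, and set

$$\theta=\frac1{10T},\qquad \pi_j=\tfrac12\mathbf 1_\bot+\tfrac12\mu_j,\qquad \sigma_j=\left(1-\tfrac\theta2\right)\mathbf 1_\bot+\tfrac\theta2\mu_j .$$

To sample $\pi_j$ or $\sigma_j$, we toss a coin. If it calls for a bundle, we *draw* the next unread entry of stack $j$. A *pool* has $M=\lceil5n/4\rceil$ cells of each type. It is *clean* if its law is $\Pi=\bigotimes_j\pi_j^{\otimes M}$.

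**Phase 1: Filling.** Sample a clean pool $Z_0$. Then run Phases 2 and 3 for $t=1,\dots,T$.

**Phase 2: Absorbing a report.** Rewrite the sum of $Z_{t-1}$ and $\mathcal R(X_t)$ as the sum of a new pool $Z_t'$ and an idle report $G_t$. Privacy lets us do this, except with probability about $\delta$, so that $(Z_t',G_t)$ is within divergence $2\epsilon^2$ of a clean pool and an independent idle report. Appendix B gives the construction.

**Phase 3: Cleaning the pool.** Visit the cells of $Z_t'$ in a fixed order and apply Algorithm 1 to each. Take $q$ to be the conditional law of the cell given $X$, $G_t$ and the earlier cells of $Z_t'$. The cleaned cells form $Z_t$. The *waste* $W_t$ consists of $G_t$ and all the registers $W^+,W^-$ produced in this phase.

> **Algorithm 1: Cleaning one cell**
>
> **Input:** a cell $A\sim q$, and the laws $\mu,\pi,\sigma$ of its type.
>
> **Output:** a cell $A_3$ and waste registers $W^+,W^-$.
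>
> For each bundle $a$, put $e(a)=(q(a)-\pi(a))_+$ and $d(a)=(\pi(a)-q(a))_+$. Put $m=\frac12+\sum_ad(a)$, $g(a)=\min\{d(a),m\sigma(a)\}$, $r(a)=d(a)-g(a)$, and $\bar r=\sum_ar(a)$.
>
> 1. *Evict.* If $A=a\ne\bot$, then with probability $e(a)/q(a)$ set $A_1=\bot$ and $W^+=a$. In all other cases, set $A_1=A$ and sample $W^+\sim\sigma$.
> 2. *Refill.* Sample $F\sim\sigma$. If $A_1=\bot$ and $F=a\neq\bot$, then with probability $g(a)/(m\sigma(a))$ set $A_2=a$ and $W^-=\bot$. In all other cases, set $A_2=A_1$ and $W^-=F$.
> 3. *Borrow.* If $A_2=\bot$, then set $A_3=a$ with probability $r(a)/(\frac12+\bar r)$, for each bundle $a$. Such a bundle is *borrowed* and comes from no stack. In all other cases, set $A_3=A_2$.

### 4.2 Theoretical Analysis

Algorithm 1 restores the cell exactly and moves its divergence into the waste.

**Lemma 1 (Cleaning).** Let $\kappa=D(A\|\pi)<\infty$. Then $A_3\sim\pi$ and

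$$D(A_3,W^+,W^-\,\|\,\pi\otimes\sigma\otimes\sigma)\le13\kappa/\theta .$$

Bundle $a$ is borrowed with probability $r(a)\le\mu(a)$, and $\bar r\le\kappa/\theta$.

Let $S=(Z_T,W_1,\dots,W_T)$ be the final state, and let $\Sigma S$ be the sum of all its bundles. Let $n_j(S)$ count the type-$j$ bundles in $S$, excluding the reports $G_t$. Let $N_j$ and $K_j$ count the type-$j$ bundles that were drawn and borrowed, and put $K=\sum_jK_j$.

**Theorem 1 (Noise recycling).** For a robust protocol with $n\ge C\log(2J)$ and $T\le n/8$,

$$I(X;S\mid\rho)\le260\,\epsilon^2T^2,\qquad \mathbb E K\le20\,\epsilon^2T^2 .$$

Moreover, there is an event $\mathcal E$ of probability at least $1-T\delta-e^{-cn}$ on which $N_j\le4n/5$ and $N_j+K_j=n_j(S)$ for all $j$, and

$$\Sigma S=\sum_{t\le T}\mathcal R(X_t)+(\text{drawn bundles})+(\text{borrowed bundles}).\tag{3}$$

In words, appending a few bundles erases nearly everything that the server knows about the $T$ clients. If these bundles have short descriptions, the server could not have known much to begin with. This gives our main result.

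**Theorem 2 (Group information).** Consider a robust protocol of size $k$ and width $b$, with $n\ge C\log(2k)$ and $T\le n/8$. For any joint law of $X$, the view $Y$ can be coupled with a variable $\hat Y$ so that

$$\Pr[\hat Y\ne Y]\le T\delta+e^{-cn},\qquad I(X;\hat Y\mid\rho)\le C\left(1+\epsilon^2T^2\,b\log(nk)\right).$$

No bound independent of $L$ holds in the central model, where $O(\log(1/\delta)/\epsilon)$ clients can reveal arbitrarily many bits.

**Corollary 1 (Square-root law).** A robust protocol of size $k$ and width $b$, with $n\ge C\log(2k)$, achieves $(T,1/4)$-discovery only if

$$T\ \ge\ \min\left\{\frac n8,\ \frac c\epsilon\sqrt{\frac{L}{b\log(nk)}}\right\}.$$

For example, take $\epsilon=1$, $\delta=n^{-2}$, $L=\sqrt n$ and constant width. A curator has threshold $O(\log n)$. A shuffle protocol with this threshold must have size $2^{\Omega(L/\log^2L)}$, and one of polynomial size has threshold $\Omega(\sqrt{L/\log L})$.

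**Corollary 2 (Secure aggregation).** Suppose instead that reports are vectors in $\mathbb Z_Q^k$, that the server sees their sum, and that $\mathcal R(x_0)$ has independent coordinates given $\rho$. Then Theorem 2 and Corollary 1 hold with $\log(kQ)$ in place of $b\log(nk)$.

### 4.3 Protocols of Arbitrary Size and Width

A borrowed bundle may be long. However, $r(a)\le\mu(a)$ shows that it is never very surprising as an honest client's noise. Honest clients therefore sometimes erase a popular string by accident.

**Theorem 3 (High-confidence discovery).** Let $0\le\beta\le c$. Every robust protocol that achieves $(T,\beta)$-discovery satisfies

$$T\ \ge\ \min\left\{\frac n8,\ \frac c\epsilon\sqrt{\min\left\{L,\ n,\ \frac{\log(1/\beta)}{\log n}\right\}}\right\}.$$

In particular, no robust protocol reproduces the curator's zero-failure, length-independent guarantee [13], even with unlimited communication.

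## 5. Optimal Data Collection with Unknown Domain

We now match these lower bounds. The protocol combines known ingredients: prefix extension [24], [9], the one-sided noise of [6], subsampling, and advanced composition [25].

### 5.1 The Protocol

Choose a segment length $s\le L$, and set

$$\ell=\lceil L/s\rceil+\lceil\log_2(16n)\rceil,\quad B=2^{s+2}n,\quad\lambda=C\ln\frac{n\ell}\delta,\quad\gamma=\frac{\epsilon}{20\sqrt{\ell\ln(2/\delta)}} .$$

Let $x[j]$ be the first $\min\{js,L\}$ bits of $x$. The public coins are independent hash functions $h_1,\dots,h_\ell$ into $[B]$, each with collision probability at most $1/B$. There are two modes:

- The *dense* mode has $p=1-\lambda/n$ and $\tau=n$.
- The *sparse* mode has $s=1$, $p=\lambda/n$ and $\tau=2\lambda$.

**Phase 1: On-device processing.** For each row $j\le\ell$, a client holding $x$ sends $(j,h_j(x[j]))$ with probability $\gamma$. It also sends each pair in $[\ell]\times[B]$ as noise with probability $p$. All these choices are independent.

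**Phase 2: Shuffling.** The shuffler mixes all messages.

**Phase 3: Server's reconstruction.** Start from the empty string. For $j=1,\dots,\ell$, extend each surviving string in all ways to length $\min\{js,L\}$. Keep an extension $y$ if $(j,h_j(y))$ was received more than $\tau$ times. Output the final survivors.

### 5.2 Privacy and Utility Analysis

**Theorem 4.** Both modes are robust, have width one and size $\ell(B+1)$, and achieve $(T,1/4)$-discovery with

$$T=\lceil8\lambda/\gamma\rceil=O\left(\frac1\epsilon\sqrt{\frac Ls+\log n}\ \log^{3/2}\frac{nL}\delta\right).$$

In the sparse mode, each client sends $\tilde O(L)$ bits in expectation, and the server runs in expected polynomial time.

Given a size budget $Cn(L+\log n)\le k\le2^L$, choose the largest $s$ that fits. The threshold is then $\tilde O(\epsilon^{-1}\sqrt{L/\log k})$, which matches Corollary 1.

**Remark 1.** Theorem 3 is tight as well. Use $\ell=\lceil\log_2(n/\beta)\rceil$ dense rows, each indexed by the full strings without hashing. Output every string that passes in at least one row. An absent string never passes, and a popular string passes each row independently with probability at least $1/2$. The privacy proof is unchanged. For $\beta\ge2^{-L}$, the threshold is $\tilde O(\epsilon^{-1}\sqrt{\log(1/\beta)})$.

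## 6. Discussion

### 6.1 Scope of the Lower Bounds

Our bounds concern one round, identical randomizers, statistical privacy and robustness. Within this model, one case remains open. Corollary 1 becomes void when the width reaches about $L/(\epsilon T)^2$, and Theorem 3 covers such widths only at small failure probability. We do not rule out an efficient protocol with constant failure probability whose report is correlated across that many messages on *every* input. None of the protocols in Section 3.1 is of this kind.

### 6.2 Remarks for Implementation

**Segmentation is nearly optimal.** The protocol of Section 5 simply cuts strings into pieces. By Corollary 1, no code, sketch or secret-sharing scheme for the items improves its threshold by more than logarithmic factors while the idle report has constant width.

**The role of the auxiliary server.** The additional server in [5] provides an accuracy that such protocols cannot reach with polynomial communication. By Corollary 2, secure aggregation with independent noise in each coordinate cannot replace it either, whatever the noise distribution.

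## 7. Comparison of Key Results

The table lists thresholds at constant failure probability.

| Method | Threshold | Messages per client |
|---|---|---|
| Curator or auxiliary server [4], [5] | $O(\log(1/\delta)/\epsilon)$ | $1$ |
| Shuffle [6] | $O(\log(1/\delta)/\epsilon^2)$ | $2^L+1$ |
| Shuffle [9] | $O(L+\sqrt{L\log(1/\delta)}/\epsilon)$ | $O(1)$ expected |
| Theorem 4, sparse | $\tilde O(\sqrt L/\epsilon)$ | $\tilde O(L)$ expected |
| Theorem 4, dense | $\tilde O(\sqrt{L/\log k}/\epsilon)$ | $k$ |
| Corollary 1, constant width | $\Omega(\min\{n,\sqrt{L/\log(nk)}/\epsilon\})$ | size $k$ |

## 8. Conclusion

We introduced noise recycling and used it to prove a quadratic group information bound for robust shuffle protocols under approximate DP. For constant width, the bound determines the trade-off between communication and the discovery threshold up to logarithmic factors. For arbitrary width, the same method determines the cost of high confidence. Removing the dependence on width at constant failure probability is the main remaining question.

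## Appendix A. Proof of Lemma 1

For $u\ge-1$, let

$$\phi(u)=(1+u)\ln(1+u)-u=u^2\int_0^1\frac{1-z}{1+zu}\,dz .$$

The integral shows that $u^2/2\le\phi(u)\le u^2$ on $[-1,0]$, and that $\phi(\alpha u)\le\alpha^2\phi(u)$ for $u\ge0$ and $\alpha\ge1$. Below, $a$ ranges over bundles, and $v$ ranges over bundles and $\bot$. Since $\kappa=\sum_v\pi(v)\phi(q(v)/\pi(v)-1)$,

$$\sum_a\pi(a)\,\phi\!\left(\frac{e(a)}{\pi(a)}\right)\le\kappa,\qquad\sum_a\frac{d(a)^2}{\pi(a)}\le2\kappa .\tag{4}$$

Pinsker's inequality gives $\bar e:=\sum_ae(a)\le\sqrt{\kappa/2}$. Note also that $\sigma(a)=\theta\pi(a)$ and $\frac12\le m\le1$.

**Step 1: Eviction.** We have $\Pr[A_1=a]=\pi(a)-d(a)$ and $\Pr[A_1=\bot]=m$. Given $A_1=a$, the register $W^+$ has law $\sigma$. Given $A_1=\bot$, its density relative to $\sigma$ is

$$1+\frac{e(v)}{m\sigma(v)}-\frac{\bar e}m,\qquad\text{where } e(\bot)=0 .$$

The function $\phi$ decreases on $[-1,0]$ and increases afterwards. Hence $\phi(u-w)\le\phi(u)+w^2$ for $u\ge0$ and $0\le w\le1$. By (4),

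$$D(W^+\mid A_1\,\|\,\sigma)\le m\sum_a\theta\pi(a)\,\phi\!\left(\frac{e(a)}{m\theta\pi(a)}\right)+\frac{\bar e^2}m\le\frac\kappa{m\theta}+\kappa\le\frac{3\kappa}\theta .$$

**Step 2: Refilling.** We bound KL divergence by $\chi^2$ divergence. The event $A_2=a$ has probability $p_a=\pi(a)-d(a)+g(a)$. Given this event, $W^-$ has law $(1-w)\sigma+w\mathbf 1_\bot$, where $w=g(a)/p_a$. Its $\chi^2$ divergence from $\sigma$ is $w^2(1/\sigma(\bot)-1)\le w^2$. Since $g(a)\le d(a)$, we have $w\le d(a)/\pi(a)$. These events therefore contribute at most

$$\sum_a\frac{g(a)^2}{p_a}\le\sum_a\frac{d(a)^2}{\pi(a)}\le2\kappa .$$

Put $f(a)=g(a)/(m\sigma(a))$ and $f(\bot)=0$, and let $\bar f=\sum_v\sigma(v)f(v)\le\frac12$. The event $A_2=\bot$ has probability $m(1-\bar f)$. Given this event, $W^-$ has density $(1-f)/(1-\bar f)$ relative to $\sigma$. It contributes at most

$$\frac m{1-\bar f}\sum_a\sigma(a)f(a)^2\le\frac2{m\theta}\sum_a\frac{d(a)^2}{\pi(a)}\le\frac{8\kappa}\theta .$$

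Hence $D(W^-\mid A_2\,\|\,\sigma)\le10\kappa/\theta$.

**Step 3: Borrowing.** We have $\Pr[A_2=a]=\pi(a)-r(a)$ and $\Pr[A_2=\bot]=\frac12+\bar r$. So $a$ is borrowed with probability $r(a)\le\pi(a)\le\mu(a)$, and $A_3\sim\pi$. Using $(u-w)_+\le u^2/(4w)$,

$$\bar r=\sum_a\big(d(a)-m\theta\pi(a)\big)_+\le\sum_a\frac{d(a)^2}{4m\theta\pi(a)}\le\frac\kappa\theta .$$

Finally, $W^--A_2-A_3$ and $W^+-A_1-(A_3,W^-)$ are Markov chains. The chain rule and (1) bound the total divergence by

$$D(A_3\|\pi)+D(W^-\mid A_2\,\|\,\sigma)+D(W^+\mid A_1\,\|\,\sigma)\le13\kappa/\theta .\qquad\blacksquare$$

## Appendix B. Proof of Theorem 1

We first recall a standard fact (cf. [25]).

**Lemma 2.** If $P,Q$ are $(\epsilon,\delta')$-close, then some $P'$ within total variation distance $\delta'$ of $P$ satisfies $D(P'\|Q)\le2\epsilon^2$.

*Proof.* Clip $P$ pointwise to the band $[e^{-\epsilon}Q,e^\epsilon Q]$. This removes mass at most $\delta'$ and adds mass at most $\delta'$. Restore total mass one within the band, either only by adding mass or only by removing it. The distance of the result $P'$ from $P$ is the larger of the two clipped masses. Moreover,

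$$D(P'\|Q)\le\sum(P'-Q)\ln(P'/Q)\le\epsilon(e^\epsilon-1)\le2\epsilon^2 .\qquad\blacksquare$$

Now fix $\rho$ and $X=(x_1,\dots,x_T)$. We show by induction that each $Z_t$ is clean. Assume $Z_{t-1}\sim\Pi$.

**Step 1: Construction of Phase 2.** Let $\nu=\bigotimes_j\mu_j$ be the law of an idle report, listed by bundle. The *pattern* of a pool is its set of occupied cells. Define

$$\Phi(Z,G)=(\operatorname{pattern}(Z),\ \Sigma Z+\Sigma G).$$

Let $Q$ be the law of $\Phi$ under $\Pi\otimes\nu$, and let $P$ be the law of

$$U=(\operatorname{pattern}(Z_{t-1}),\ \Sigma Z_{t-1}+\mathcal R(x_t)).$$

Each type occupies $\mathrm{Bin}(M,\frac12)$ cells, with mean at least $5n/8$. Except with probability $Je^{-\Omega(n)}$, every type occupies at least $n/2$ cells. Given such a pattern, the pool consists of $\lceil n/2\rceil-1$ independent idle reports and an independent remainder. By robustness and post-processing, $P$ and $Q$ are $(\epsilon,\delta')$-close with $\delta'=\delta+Je^{-\Omega(n)}$.

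Take $P'$ from Lemma 2. Using a maximal coupling, generate $U'\sim P'$ from $U$ with $\Pr[U'\ne U]\le\delta'$. Then sample $(Z_t',G_t)$ from $\Pi\otimes\nu$ conditioned on $\Phi=U'$. This step reads no stack. The resulting law has density $(P'/Q)(\Phi)$ relative to $\Pi\otimes\nu$, so

$$D(Z_t',G_t\,\|\,\Pi\otimes\nu)=D(P'\|Q)\le2\epsilon^2 .\tag{5}$$

When $U'=U$, both the pattern and the total sum are preserved.

**Step 2: One round of cleaning.** Let $q_i$ be the conditional law used for cell $i$, and let $\kappa_i$ be its divergence from that cell's law $\pi$. By the chain rule and (5),

$$D(G_t\|\nu)+\sum_i\mathbb E\kappa_i\le2\epsilon^2 .$$

Let $\mathcal F_i$ consist of $G_t$, the cells of $Z_t'$ before $i$, and the randomness used to clean them. That randomness is fresh, so cell $i$ still has law $q_i$ given $\mathcal F_i$. By Lemma 1, the cleaned cell has law $\pi$ given $\mathcal F_i$. Hence $Z_t\sim\Pi$, which completes the induction.

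Let $\omega$ be the product of $\nu$ and two copies of $\sigma$ for each cell. The outputs of earlier cells are determined by $\mathcal F_i$. So the chain rule, (1) and Lemma 1 give

$$D(W_t\mid Z_t\,\|\,\omega)=D(Z_t,W_t\,\|\,\Pi\otimes\omega)\le D(G_t\|\nu)+\frac{13}\theta\sum_i\mathbb E\kappa_i\le\frac{26\epsilon^2}\theta .\tag{6}$$

This round borrows at most $2\epsilon^2/\theta$ bundles in expectation. Summing over the rounds gives $\mathbb EK\le20\epsilon^2T^2$.

**Step 3: All rounds.** The rounds after $t$ use only $Z_t$, new reports, unread stack entries and fresh coins. Hence $W_t-Z_t-(Z_T,W_{t+1},\dots,W_T)$ is a Markov chain. We apply the chain rule backwards in time, and then (1) and (6):

$$D(S\,\|\,\Pi\otimes\omega^{\otimes T})=\sum_{t=1}^TD(W_t\mid Z_T,W_{t+1},\dots,W_T\,\|\,\omega)\le\frac{26\epsilon^2T}\theta=260\,\epsilon^2T^2 .$$

The reference law does not depend on $X$. Therefore $I(X;S\mid\rho)\le260\epsilon^2T^2$.

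**Step 4: Conservation.** Each $N_j$ is stochastically dominated by $\mathrm{Bin}(M,\frac12)+\mathrm{Bin}(2MT,\frac\theta2)$, whose mean is $0.6M\le0.75n+1$. So $N_j\le4n/5$ except with probability $e^{-\Omega(n)}$.

Let $\mathcal E$ be the event that this holds for all $j$ and that $U'=U$ in every round. Since $n\ge C\log(2J)$,

$$\Pr[\mathcal E^c]\le T\delta+(T+1)Je^{-\Omega(n)}\le T\delta+e^{-cn}.$$

Algorithm 1 only relocates its input, its drawn bundles and its borrowed bundle. On $\mathcal E$, Phase 2 preserves the pattern and adds $\mathcal R(X_t)$ to the total sum. This gives $N_j+K_j=n_j(S)$ and (3). $\blacksquare$

## Appendix C. Proof of Theorem 2 and Its Corollaries

Let $H_1$ be the list of the types of the $K$ borrowed bundles. Form $V$ by adding to $\Sigma S$ the next $(n-T-n_j(S)+K_j)_+$ unread entries of each stack $j$. Unread entries are independent of the process, so

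$$I(X;V\mid S,H_1,\rho)=0 .$$

On $\mathcal E$, exactly $n-T-N_j$ entries of stack $j$ are added. By (3), $V$ then equals $Y$ plus the borrowed bundles. At most $JMT\le kn^2$ bundles are borrowed, so $V$ has at most $2n^2k^2$ messages.

On $\mathcal E$, let $H_2$ describe each borrowed bundle as follows.

- If its type has at most $b$ distinct messages, give the rank of each such message in $V$, under a fixed order, and its multiplicity in the bundle.
- Otherwise, give the bundle's index among the at most $k^b$ values of its type.

Outside $\mathcal E$, let $H_2$ be a failure symbol. Given $K$, the variable $H_2$ takes at most $1+(1+2n^2k^3)^{bK}$ values.

Let $\hat Y$ be $V$ with the described bundles removed, or the empty multiset on failure. Then $\hat Y=Y$ on $\mathcal E$, and $\hat Y$ is a function of $(V,H_1,H_2,\rho)$. The entropy of a nonnegative integer variable $K$ is at most $1+\mathbb EK$. Writing $\mathrm H$ for entropy,

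$$\begin{aligned}I(X;\hat Y\mid\rho)&\le I(X;S\mid\rho)+\mathrm H(H_1)+\mathrm H(H_2\mid H_1)\\&\le260\epsilon^2T^2+2+\mathbb EK\cdot\big(1+\ln k+b\ln(1+2n^2k^3)\big).\end{aligned}$$

Since $\mathbb EK\le20\epsilon^2T^2$, Theorem 2 follows. $\blacksquare$

**Proof of Corollary 1.** Assume $T\le n/8$, and give the $T$ clients the same uniform string $X$. A correct output identifies $X$: it is the output string other than $x_0$, or $x_0$ if there is none. Since $T\delta+e^{-cn}\le\frac14$, the string $X$ can be guessed from $(\hat Y,\rho)$ with probability at least $\frac12$. By (2) and Theorem 2,

$$(L/2-1)\ln2=O\big(1+\epsilon^2T^2b\log(nk)\big).$$

The claim follows because $L$ exceeds a large constant. $\blacksquare$

**Proof of Corollary 2.** Theorem 1 uses only that addition is commutative and associative. Take the coordinates of $\mathcal R(x_0)$ as bundles. In the proof above, let $H_2$ list the borrowed values, at a cost of $\ln Q$ each. $\blacksquare$

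## Appendix D. Proof of Theorem 3

Assume $T\le n/8$ and $\epsilon^2T^2\le c\min\{L,n\}$, since otherwise there is nothing to prove. Give the $T$ clients the same uniform string $X$. Run the process with $J=1$, so that a bundle is a whole idle report.

Let $\Xi$ list the drawn and borrowed reports in chronological order, followed by the unread entries of the stack. Let $Y'$ be the sum of the $T$ reports on $X$ and the first $n-T$ entries of $\Xi$.

**Step 1: The server fails on $Y'$.** Let $Y''$ be $\Sigma S$ plus the next $(n-T-n_1(S))_+$ unread entries. Given $\rho$, this is a randomized function of $S$. By Theorem 1 and (2), $X$ can be guessed from $(Y'',\rho)$ with probability at most $\frac18$.

By Markov's inequality, $K\le n/20$ except with probability $\frac18$. If this event and $\mathcal E$ both hold, then $N_1+K\le n-T$, and (3) gives $Y'=Y''$. So the server's guess from $(Y',\rho)$ is wrong with probability at least $1-\frac18-\frac18-\frac14=\frac12$.

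**Step 2: $Y'$ has small divergence from an honest view.** Consider a second experiment with the same rules, except that the value of each borrowed report is sampled from $\mu_1$. Extend the rules arbitrarily to states that previously had probability zero. In this experiment, the entries of $\Xi$ are independent idle reports, independent of $X$ and its reports. Thus $Y'$ is an honest view, and the guess is wrong with probability at most $\beta$.

The two experiments differ only in the borrowed values. A cell borrows with probability $\bar r$, and the value then has law $r/\bar r$. Since $r\le\mu_1$, this law has divergence at most $\ln(1/\bar r)$ from $\mu_1$. There are $MT\le n^2$ cell visits, and $u\ln(1/u)\le u\ln(n^2)+n^{-2}$ for $u\in[0,1]$. By the chain rule, the divergence of the first experiment from the second is at most

$$\mathbb E\sum_{\text{visits}}\bar r\ln(1/\bar r)\le2\ln n\cdot\mathbb EK+1\le40\,\epsilon^2T^2\ln n+1 .$$

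Applying data processing to the event that the guess is wrong gives

$$\tfrac12\ln(1/\beta)-\ln2\le40\,\epsilon^2T^2\ln n+1 .$$

For $\beta\le c$, this yields $\epsilon^2T^2=\Omega(\log(1/\beta)/\log n)$. For $\beta=0$, it is a contradiction. $\blacksquare$

## Appendix E. Proof of Theorem 4

We may assume $\lambda\le n/2$. Otherwise $T>n$, and sending and outputting nothing solves the task. A report consists of $\ell(B+1)$ independent choices of at most one message each, which gives the size and the width.

**Privacy.** Fix the hash functions and $n'=\lceil n/2\rceil$ clients, one of whom changes its input from $x$ to $x'$. The other clients' hashed messages are independent additions, so we may omit them by post-processing.

In one row, let $Q$ be the law of the noise counts, which are independent $\mathrm{Bin}(n',p)$ variables. Let $P_x$ be the law after the client's hashed message is added with probability $\gamma$. Then $P_{x'}\ge(1-\gamma)Q$ pointwise. If the count at $x$'s hash value is $z\le n'$, then

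$$\frac{P_x}Q=1-\gamma+\gamma\,\frac{z(1-p)}{(n'-z+1)p}.$$

Put $\eta=n'\lambda/n\ge\lambda/2$. The last fraction is at most $4$ if $z\le3\eta/2$ in the sparse mode, or if $n'-z\ge\eta/2$ in the dense mode. By a Chernoff bound, this condition fails under $P_x$ with probability $e^{-\Omega(\lambda)}\le\delta/(2\ell)$.

Each row is therefore $(\epsilon_0,\delta/(2\ell))$-DP, with $\epsilon_0=\ln\frac{1+3\gamma}{1-\gamma}\le5\gamma$. The rows are independent. By advanced composition [25], together they are $(\epsilon',\delta)$-DP with

$$\epsilon'=\epsilon_0\sqrt{2\ell\ln(2/\delta)}+\ell\epsilon_0(e^{\epsilon_0}-1)\le\epsilon .$$

**Popular strings are found.** A string with at least $T$ holders contributes at least $4\lambda$ messages to its pair in a given row, except with probability $e^{-\lambda}$. In the dense mode, the noise count of that pair is at least $n-2\lambda$, except with probability $e^{-\lambda/3}$. In both modes, the total then exceeds $\tau$. A union bound over at most $n\ell$ pairs gives failure probability at most $\frac18$.

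**Absent strings are rejected.** Call a candidate in row $j$ *false* if it differs from $x[j]$ for every client's string $x$. A false candidate collides with a client's prefix with probability at most $n/B=2^{-s-2}$. Without a collision, it passes only through noise. This is impossible in the dense mode. In the sparse mode, it has probability at most $e^{-\lambda/3}\le2^{-s-2}$. Thus it passes with probability at most $2^{-s-1}$, conditionally on all earlier rows.

Let $F_j$ be the number of false survivors of row $j$. Each survivor has at most $2^s$ extensions, so

$$\mathbb EF_j\le\tfrac12\left(n+\mathbb EF_{j-1}\right),$$

and hence $\mathbb EF_j\le n$. For $j>\lceil L/s\rceil$, the only candidates are the previous survivors, so $\mathbb EF_j\le\frac12\mathbb EF_{j-1}$. Therefore $\mathbb EF_\ell\le\frac1{16}$, and the total failure probability is below $\frac14$.

**Cost.** In the sparse mode, a client sends $\gamma\ell+\ell B\lambda/n=O(\ell\lambda)$ messages in expectation, each of $O(\log(n\ell))$ bits. The server tests $O(n\ell)$ candidates in expectation. $\blacksquare$
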